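# LOWER BOUNDS FOR CONDITIONAL DENSITIES OBTAINED FROM DOUBLY FLEXIBLE JOINT MODELS

Claude

*Autonomous unpublished manuscript*

Consider a random sample from a density $g(x)f(y|x)$ on the unit square, where $\log g$ ranges over a Hölder ball of order $p_0\ge0$ and $\log f$ over one of orders $p_1$ in $x$ and $p_2$ in $y$. The joint log-density is fitted by maximum likelihood in a tensor product of two linear spaces, which contain the constants and are chosen in advance, and $f$ is estimated by normalizing the fit. Set $q=\min(p_1,p_0+1)$. For all such spaces, of dimensions $J$ and $K$, the worst-case uniform bias is at least of order $J^{-q}+K^{-p_2}$. If the fitted log-density is bounded in probability, the worst-case $L_2$ rate is no better than $n^{-1/(2+1/q+1/p_2)}$. Splines attain both bounds. Thus bounded fits of this kind can have the optimal rate if and only if $p_0\ge p_1-1$; with polynomials in $x$ they require $p_0\ge p_1$. Adding $O(J)$ functions of $x$ alone to the spline model restores the optimal rate without smoothness of $g$.

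*AMS subject classifications.* Primary 62G07; secondary 62G20, 41A46.

*Key words and phrases.* Conditional density, design density, exponential families, tensor products, splines, lower bounds.

## 1. Discussion of results

Let $(X,Y)$ take values in $[0,1]^2$ and have density $\varphi(x,y)=g(x)f(y|x)$, where $g$ is the density of $X$. Write $F(\cdot|x)$ and $Q(\cdot|x)$ for the conditional distribution and quantile functions.

Stone (1991) estimated these functions by maximizing the conditional likelihood over tensor-product splines. When $\log f$ has sufficiently large smoothness indices $p_1$ in $x$ and $p_2$ in $y$, his density estimate has the optimal rate $\varepsilon_n(p_1)$, where
$$\varepsilon_n(q)=n^{-1/(2+1/q+1/p_2)}.$$
He also recorded an alternative proposed by a reviewer: fit the *joint* density in the same tensor product and divide by the fitted marginal. The alternative is at least as accurate as the joint fit. Stone remarked, without proof, that it reaches his rates only if $g$ is smooth. Here we determine how much smoothness is needed, and whether spaces other than splines could need less.

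For $p=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, let $\|\zeta\|_{(p)}$ be $\max_{i\le k}\|\zeta^{(i)}\|_\infty$ plus the $\alpha$-Hölder constant of $\zeta^{(k)}$. Let $\|\zeta\|_{(0)}=\|\zeta\|_\infty=\sup|\zeta|$. Fix $p_0\ge0$ and $p_1,p_2,M>0$. Let $\mathscr G$ consist of the densities with $\|\log g\|_{(p_0)}\le M$, and let $\mathscr F$ consist of the conditional densities with
$$\sup_y\|\log f(y|\cdot)\|_{(p_1)}\le M,\qquad \sup_x\|\log f(\cdot|x)\|_{(p_2)}\le M.$$
When $p_0=0$, the members of $\mathscr G$ need not be continuous. Set
$$q=\min(p_1,\;p_0+1).$$

Let $\mathscr H$ and $\mathscr S$ be *arbitrary* linear spaces of bounded Borel functions on $[0,1]$, of finite dimensions $J$ and $K$. We require only that each contain the constants and that no nonzero member vanish almost everywhere. The spaces may depend on $n$ but not on the data. Set $\mathscr T=\mathscr H\otimes\mathscr S$.

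Let $E_n$ denote the average over a random sample of size $n$ from $\varphi$. The joint maximum likelihood estimate is $\tilde\varphi=e^{\tilde u}$, where $\tilde u$, if it exists, maximizes $E_nu-\iint e^u$ over $\mathscr T$. Its population version is $\varphi^*=e^{u^*}$, where $u^*$ maximizes $\iint(u\varphi-e^u)$. They are characterized by
$$\iint v\tilde\varphi=E_nv,\qquad \iint v\varphi^*=\iint v\varphi,\qquad v\in\mathscr T.\tag{1}$$
Factor them into marginal and conditional densities as $\tilde\varphi=\tilde g\tilde f$ and $\varphi^*=g^*f^*$, and let $\tilde F$ and $\tilde Q$ correspond to $\tilde f$.

By *spline spaces* we mean spaces of polynomial splines with simple knots and fixed orders, at least $p_1$ for $\mathscr H$ and at least $p_2$ for $\mathscr S$. In each space the ratio of the longest to the shortest knot interval is assumed bounded. The positive constants $c,C$ may change from line to line. They depend only on $p_0,p_1,p_2,M$, on the bound $A$ where one is assumed, and, for splines, on the orders and the bound on this ratio.

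The first result concerns the bias.

**THEOREM 1.** (a) *For all $\mathscr H$ and $\mathscr S$,*
$$\sup_{f\in\mathscr F,\,g\in\mathscr G}\|\log f^*-\log f\|_\infty\ge c(J^{-q}+K^{-p_2}).\tag{2}$$
*There is one analytic $f_0\in\mathscr F$, linear in $x$ and independent of the spaces, for which the supremum over $g$ alone is at least $cJ^{-p_0-1}$.*

(b) *For spline spaces, the left side of (2) is at most $C(J^{-q}+K^{-p_2})$.*

The next result shows that enlarging the spaces does not avoid this bias at an acceptable cost in variance.

**THEOREM 2.** *Let $\mathscr H$ and $\mathscr S$ be arbitrary, let $A,\varepsilon>0$, and let $L$ be one of the losses below. Suppose that, for every $f\in\mathscr F$ and $g\in\mathscr G$,*
$$P\big(\tilde\varphi\text{ exists},\ \|\log\tilde\varphi\|_\infty\le A,\ L\le\varepsilon\big)\ge0.99.\tag{3}$$

(a) *If $L=\|\tilde f-f\|_2$, then $\varepsilon\ge c\,\varepsilon_n(q)$.*

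(b) *If $L=\|\tilde F-F\|_2+\|\tilde f-f\|_\infty^2$, then $\varepsilon\ge c\,n^{-q/(2q+1)}$.*

(c) *If $\mathscr H$ is the space of polynomials of degree less than $J$, then* (a) *and* (b) *hold with $\min(p_0,p_1)$ in place of $q$, where $\varepsilon_n(0)=1$.*

The norms here are taken over the square. The second term of the loss in (b) is negligible whenever $\|\tilde f-f\|_\infty=O_P(n^{-1/4})$.

**THEOREM 3.** *Consider spline spaces with $JK\log n=o(n)$, and set $\delta=J^{-q}+K^{-p_2}$. With probability tending to one, $\tilde\varphi$ exists and $\|\log\tilde\varphi\|_\infty\le C$. Moreover,*
$$\|\tilde f-f\|_2=O_P\big(\delta+\sqrt{JK/n}\big),\qquad \|\tilde f-f\|_\infty=O_P\big(\delta+\sqrt{JK(\log n)/n}\big).\tag{4}$$
*For fixed $x$ and $y$, the first bound also holds for $|\tilde f(y|x)-f(y|x)|$ and for $\|\tilde f(\cdot|x)-f(\cdot|x)\|_2$, and*
$$\|\tilde F(\cdot|x)-F(\cdot|x)\|_\infty+\|\tilde Q(\cdot|x)-Q(\cdot|x)\|_\infty=O_P\big(\delta+\sqrt{J/n}+JK(\log n)/n\big).\tag{5}$$
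*These statements are uniform over $\mathscr F\times\mathscr G$.*

Taking $J\asymp\varepsilon_n(q)^{-1/q}$ and $K\asymp J^{q/p_2}$ attains the bound in Theorem 2(a). If $p_2>1$, taking $J\asymp n^{1/(2q+1)}$ and $K\asymp J^{q/p_2}$ attains the bound in Theorem 2(b).

Consequently, a bounded tensor-product joint fit can have the $L_2$ rate $\varepsilon_n(p_1)$ if and only if
$$p_0\ge p_1-1.$$
Stone's remark is therefore correct when $p_1>1$, whereas for $p_1\le1$ not even continuity of $g$ is needed. Relative to what the accuracy of the joint fit guarantees, splines save one derivative of $g$, polynomials save none, and no space saves more than one.

The loss comes from using the same space $\mathscr H$ for the main effect of $x$ and for its interaction with $y$, as the last result shows.

**THEOREM 4.** *Consider spline spaces with $J,K\to\infty$ and $JK\log n=o(n)$. Let $r$ be the order of $\mathscr H$. Let $\mathscr H^+$ consist of the functions of $x$ that are polynomials of degree at most $2r-2$ on each knot interval of $\mathscr H$. If the joint log-density is fitted in $\mathscr T^+=\mathscr T+\mathscr H^+$, then the fit exists with probability tending to one and (4) holds with $\delta=J^{-p_1}+K^{-p_2}$, uniformly over $\mathscr F\times\mathscr G$, even when $p_0=0$.*

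The closest earlier results that we know concern kernel ratios. With second-order kernels their bias contains a term in $g'/g$ [Fan (1992); Hyndman, Bashtannyk and Grunwald (1996)]. This is the pattern $p_0=p_1-1$ for one particular smoother. For exponential families, the joint-density bounds of Koo (1988), Barron and Sheu (1991) and Stone (1994) lead to $\min(p_0,p_1)$ rather than $q$. Minimax theory for unrestricted conditional density estimates is developed by Efromovich (2007), Bertin, Lacour and Rivoirard (2016) and Li, Neykov and Balakrishnan (2022); the last authors also caution against dividing a joint estimate by its marginal. We know of no earlier lower bound for the effect of $g$ that holds for all spaces.

A linear calculation motivates the proofs. Let $P_1$ be the orthogonal projection onto $\mathscr H$. When $f$ is nearly uniform and linear in $x$, a perturbation $\zeta$ of $\log g$ affects $f^*$, to first order, through $P_1[x(\zeta-P_1\zeta)]$. For $\zeta=e^{itx}$, the norm of this function bounds the derivative of $\|P_1\zeta\|_2$ in $t$. By Bessel's inequality, $\|P_1\zeta\|_2$ falls from $1$ to $1/2$ within a range of $t$ of order $J$, so somewhere the derivative is at least of order $1/J$. Sections 2 and 3 replace this uncertainty principle by exact nonlinear identities.

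The matching factor $1/J$ for splines is akin to the superapproximation property of Nitsche and Schatz (1974). In Section 4 we also use decay of inverse Gram matrices [Demko (1977); see Stone (1989) for uniform logspline bounds] and localization of the kind familiar from finite element projections [Douglas, Dupont and Wahlbin (1975)].

The lower bounds do not cover spaces selected from the data, or accuracy at a single prescribed point. Theorem 1(a) needs no boundedness assumption on the fit. We do not know whether that assumption can be removed from Theorem 2.

## 2. Bias

We repeatedly use the following fact: if $N\ge1$ and $\|\zeta^{(i)}\|_\infty\le\eta N^i$ for $0\le i\le p+1$, then $\|\zeta\|_{(p)}\le C\eta N^p$.

Set $\rho(z)=e^z-1-z$. For any $\varphi$ bounded away from zero and infinity, normalized or not, $u^*$ minimizes $\iint\varphi\,\rho(u-\log\varphi)$ over $\mathscr T$. This function is strictly convex and coercive, so $u^*$ exists and is unique. Multiplying $\varphi$ by a constant multiplies $\varphi^*$ by that constant and leaves $f^*$ unchanged.

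Set $e_j(z)=\sqrt2\cos2\pi jz$ for $j\ge1$, and
$$f_0(y|x)=1+\lambda xe_1(y),\qquad g_0(x)=\exp\Big(-\int\log f_0(y|x)\,dy\Big),\qquad\varphi_0=g_0f_0.$$
Then $\int\log\varphi_0\,dy=0$. Call $g=g_0e^\zeta$ a *test marginal* if $\|\zeta\|_{(p_0)}\le c_0$. Fix $\lambda,c_0\in(0,1)$ so small that $f_0\in\mathscr F$ and that every test marginal satisfies $|\log g|\le1/4$ and $g/\int g\in\mathscr G$.

Given a smooth function $\xi$ of period one, we consider the family
$$\zeta(x)=\xi(tx+\omega),\qquad g=g_0e^\zeta,\qquad 0\le t\le1,\quad\omega\in\mathbb R.\tag{6}$$
A dot denotes $\partial/\partial\omega$, and $\langle\cdot\rangle$ denotes the average over $0\le\omega\le1$. The family has two useful properties:
$$\partial_tg=x\dot g,\qquad\text{and }\zeta\text{ is constant in }x\text{ when }t=0.\tag{7}$$
By periodicity, derivatives in $\omega$ average to zero, and integration by parts in $\omega$ has no boundary terms.

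Fix a nonzero, nonnegative $C^\infty$ function $\chi$ with compact support in $(0,1)$. For $\sigma\in\{-1,1\}^N$, let $\xi_\sigma$ be the periodic function given on $[0,1]$ by
$$\xi_\sigma(z)=\eta\sum_{j=1}^N\sigma_j\chi(Nz-j+1),\qquad\eta=c_1N^{-p_0}.\tag{8}$$
Choose $c_1\in(0,1)$ so small that (6) gives test marginals and that $2c_1\le\int e_1(y)\log f_0(y|1)\,dy$. This integral is positive. With $f=f_0$, set
$$b=\sup_{g\in\mathscr G}\|\log f^*-\log f_0\|_\infty.$$

**LEMMA 1.** *If $b\le\eta$, then for every $\sigma$,*
$$\Big\langle\inf_{h\in\mathscr H}\|\xi_\sigma(\cdot+\omega)-h\|_1\Big\rangle\le C\sqrt{b\eta N}.$$

PROOF. Take $\xi=\xi_\sigma$ in (6), let $\varphi=gf_0$, and write $u=u^*$. By the implicit function theorem, $u$ is smooth in $(t,\omega)$. Set $a(x)=\int u(x,y)\,dy$, which belongs to $\mathscr H$. Since $a=\log g^*+\int\log f^*\,dy$,
$$|u-a-\log\varphi_0|\le2b,\qquad|\log(g^*/g_0)-a|\le b.\tag{9}$$

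Set $\Lambda=\iint\varphi\,\rho(u-\log\varphi)$. Comparing $u$ with the competitor $u-a\in\mathscr T$ gives $\Lambda\le C\eta^2$. At $t=0$, the competitor $u-a+\xi(\omega)$ gives $\Lambda\le Cb^2$. As $|z|\le C(\rho(z)+\sqrt{\rho(z)})$,
$$\|u-\log\varphi\|_1\le C\sqrt\Lambda\le C\eta.\tag{10}$$

Differentiate the second equation in (1) with respect to $\omega$, and then take $v=\dot u$. Since $|\ddot\varphi|\le C\eta N^2$, integration by parts and (10) give
$$\Big\langle\iint\dot u^2\varphi^*\Big\rangle=\Big\langle\iint\dot u\dot\varphi\Big\rangle=-\Big\langle\iint(u-\log\varphi_0)\ddot\varphi\Big\rangle\le C\eta^2N^2.$$
Now $\iint\varphi^*=\int g\le2$ and $f^*\ge c$. Hence, by the Schwarz inequality,
$$\Big\langle\int|\dot g^*|\Big\rangle+\Big\langle\int|\dot a|g^*\Big\rangle\le C\Big\langle\iint|\dot u|\varphi^*\Big\rangle\le C\eta N.\tag{11}$$
No pointwise bound on $g^*$ has been used.

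By (1) and (7), $\partial_t\Lambda=\iint x\dot\varphi\,(\log\varphi-u)$. Each of $\dot\varphi\log\varphi$, $\dot\varphi\log\varphi_0$ and $\dot g^*\log(g^*/g_0)$ is the $\omega$-derivative of a periodic function. Thus (9) and (11) yield
$$\partial_t\langle\Lambda\rangle=-\Big\langle\int xa\dot g\Big\rangle+O(b\eta N),\qquad\Big\langle\int xa\dot g^*\Big\rangle=O(b\eta N).$$
Combining these relations and integrating by parts, we get
$$\partial_t\langle\Lambda\rangle=\Big\langle\int x\dot a\,(g-g^*)\Big\rangle+O(b\eta N).\tag{12}$$

Let $s=\log f^*(\cdot|1)\in\mathscr S$. Then $|s|\le C$ and $\int sf_0\,dy=m_0+m_1x$, where $m_1\ge\lambda c_1$ by the choice of $c_1$. For $h\in\mathscr H$, apply (1) to $h\otimes1$ and to $h\otimes s$. This gives
$$m_1\int xh\,(g-g^*)\,dx=\int hg^*\Big(\int s(f^*-f_0)\,dy\Big)dx,$$
and the right side is at most $Cb\int|h|g^*$ in absolute value. Taking $h=\dot a$ and using (11) and (12), we find that $|\partial_t\langle\Lambda\rangle|\le Cb\eta N$.

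Therefore $\langle\Lambda\rangle\le C(b^2+b\eta N)\le Cb\eta N$ at $t=1$. Since $\int(u-\log\varphi)\,dy=a-\zeta$, the first inequality in (10) completes the proof. □

**LEMMA 2.** *Let $N=64J$ and let $\sigma$ be uniform on $\{-1,1\}^N$. For each $\omega$,*
$$E\inf_{h\in\mathscr H}\|\xi_\sigma(\cdot+\omega)-h\|_1\ge c\eta.$$

PROOF. Let $I_j$ be the set of $x\in[0,1)$ for which $x+\omega$, modulo one, lies in $[(j-1)/N,j/N)$. Assign to $h\in\mathscr H$ the pattern whose $j$th entry is $1$ if $\int_{I_j}h>0$ and $-1$ otherwise. These patterns have Vapnik–Chervonenkis dimension at most $J$, so there are at most $(eN/J)^J$ of them [Sauer (1972)].

By Hoeffding's inequality, the probability that some pattern differs from $\sigma$ in fewer than $N/4$ places is at most $(64e)^Je^{-8J}<1/2$. Each disagreement contributes at least $\eta N^{-1}\int\chi$ to the $L_1$ distance. □

Lemmas 1 and 2 show that $b\ge c\eta/N\ge cJ^{-p_0-1}$. (If $b>\eta$, this is immediate.)

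The other terms in (2) come from the usual width argument. Evaluations at $J+1$ points are linearly dependent on $\mathscr H$. Take the points to be the peaks in (8), with $N=J+1$ and amplitude $cN^{-p_1}$, and match the signs $\sigma_j$ to those in a dependence relation. Then $\xi_\sigma$ is at uniform distance at least $cJ^{-p_1}$ from $\mathscr H$. The conditional density $f\propto\exp(\xi_\sigma(x)y)$ belongs to $\mathscr F$, while $\log f^*(1|\cdot)-\log f^*(0|\cdot)\in\mathscr H$. Its bias is therefore at least $cJ^{-p_1}$.

The same construction for $\mathscr S$, with $f\propto\exp\xi_\sigma(y)$ and $\log f^*(\cdot|x)\in\mathscr S$, gives $cK^{-p_2}$. This proves Theorem 1(a).

## 3. Rates of convergence

Assume (3), and call the event appearing there the *good event*. On it, $|\log\tilde g|$ and $|\log\tilde f|$ are at most $2A$. We may suppose that $\varepsilon$ is below any fixed positive constant, since otherwise Theorem 2 is trivial.

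Let $P_1$ and $P_2$ be the orthogonal projections of $L_2[0,1]$ onto $\mathscr H$ and $\mathscr S$. Then $\int P_2e_k=0$ for all $k$. In this section $s=P_2e_1$. We first show that the spaces nearly contain many cosines, and then that fitting these cosines produces variance.

**LEMMA 3.** (i) *In case* (a), *$\|e_k-P_2e_k\|_2\le C\varepsilon k^{p_2}$. In both cases, $\|e_1-s\|_2\le C\sqrt\varepsilon$.*

(ii) *If $f\in\mathscr F$ and $|\partial f/\partial y|\le C$, then on the good event the functions*
$$\int\log(\tilde f/f)\,dy,\qquad\int e_1\log(\tilde f/f)\,dy,\qquad\int s(\tilde f-f)\,dy$$
*have $L_2(dx)$ norms at most $C\varepsilon$.*

(iii) *$\|e_j-P_1e_j\|_2\le C\varepsilon j^{p_1}$.*

PROOF. For (i), take $g=1$ and $f\propto\exp(ck^{-p_2}e_k(y))$, choose a sample in the good event, and note that $\log\tilde f(\cdot|x)\in\mathscr S$.

In case (a), (ii) follows from the Schwarz inequality. In case (b), we may replace $\log(\tilde f/f)$ by $(\tilde f-f)/f$, and $s$ by $e_1$, at a cost of $O(\varepsilon)$. Integration by parts in $y$ then bounds the three norms by $C\|\tilde F-F\|_2+C\varepsilon$.

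For (iii), take $f\propto\exp(cj^{-p_1}e_j(x)e_1(y))$. Then $\int e_1\log f\,dy=cj^{-p_1}e_j$ and $\int e_1\log\tilde f\,dy\in\mathscr H$, so (ii) applies. □

Let $\mathbf h(x)$ be the vector of an orthonormal basis of $\mathscr H$ that includes the constant $1$. The dimension $J$ is unrestricted, so the sampling error of $E_n\mathbf h$ must be controlled through (3) itself.

**LEMMA 4.** *Let $f=f_0$ and let $g$ be a normalized test marginal. With probability at least $1/4$,*
$$|(E_n-E)\,\mathbf h(X)v(Y)|\le C\varepsilon\quad\text{for both }v=1\text{ and }v=s.$$

PROOF. First sample from $f=g=1$. By (1), Lemma 3(ii) and Bessel's inequality, $|\sum_i\mathbf h(X_i)s(Y_i)|\le R$ with probability at least $0.99$, where $R=Cn\varepsilon$. Take further independent uniform variables $Y_i'$, and set
$$V_i=\mathbf h(X_i)[s(Y_i)-s(Y_i')],\qquad\Sigma=\sum_i|V_i|^2.$$
The $V_i$ are independent and symmetric, and $P(|\sum V_i|>2R)\le0.02$.

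Given the $V_i$ up to sign, $|\sum V_i|^2$ has mean $\Sigma$ and second moment at most $3\Sigma^2$. By the Paley–Zygmund inequality, it is at least $\Sigma/10$ with conditional probability at least $0.27$. Consequently,
$$P(\Sigma\le40R^2)\ge0.9.\tag{13}$$

By Lemma 3(i), there is a constant $c_2>0$ such that $P(|s(Y_1)-s(Y_1')|\ge c_2)\ge1/2$. Let $\Omega=\{x:|\mathbf h(x)|>7R/c_2\}$. By (13), $(1-|\Omega|/2)^n\ge0.9$. Also by (13),
$$0.9e^{-1}\le Ee^{-\Sigma/(40R^2)}\le\exp\Big(-cnR^{-2}\int_{\Omega^c}|\mathbf h|^2\Big).$$
Thus
$$|\Omega|\le\frac1{4n},\qquad\int_{\Omega^c}|\mathbf h|^2\le Cn\varepsilon^2.\tag{14}$$
Since $|\mathbf h|\ge1$, it follows that $n^{-1/2}\le C\varepsilon$.

Now sample from $gf_0$. As $g\le2$, with probability at least $1/2$ no $X_i$ lies in $\Omega$. On that event,
$$(E_n-E)\mathbf hv=(E_n-E)\mathbf hv1_{\Omega^c}-E\mathbf hv1_\Omega.$$
By (14), the first term has mean square at most $C\varepsilon^2$. By Bessel's inequality, the second has length at most $C|\Omega|^{1/2}\le C\varepsilon$. Apply Chebyshev's inequality. □

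Let $\theta$ equal the exponential function on $[-A-1,A+1]$ and continue along its tangent lines outside this interval. Then $c\le\theta'\le C$. Let $\Theta'=\theta$. Given a test marginal $g=g_0e^\zeta$, let $a$ now denote the minimizer over $\mathscr H$ of
$$\Lambda=\int g_0\,[\Theta(a)-\Theta(\zeta)-\theta(\zeta)(a-\zeta)].$$
It is characterized by
$$P_1[g-g_0\theta(a)]=0.\tag{15}$$

**LEMMA 5.** *For every test marginal, $\|P_1[x(g-g_0\theta(a))]\|_2\le C\varepsilon$.*

PROOF. Let $m=\int g$ and sample from $gf_0/m$. The good event meets the event of Lemma 4; fix a sample in both. We have $\int sf_0\,dy=\lambda\|s\|_2^2\,x$ and $\|s\|_2\ge1/2$. Hence (1), Lemma 3(ii) and Lemma 4 give
$$\|P_1(g-m\tilde g)\|_2+\|P_1[x(g-m\tilde g)]\|_2\le C\varepsilon.\tag{16}$$

Set $\tilde a=\log m+\int\tilde u\,dy$. Then $\tilde a\in\mathscr H$, $|\tilde a|\le A+1$ and
$$m\tilde g=g_0\exp\Big(\tilde a-\int\log(\tilde f/f_0)\,dy\Big).$$
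By Lemma 3(ii), $m\tilde g$ can be replaced by $g_0\theta(\tilde a)$ in (16). It then follows from (15) that
$$c\|\tilde a-a\|_2^2\le\int(\tilde a-a)g_0[\theta(\tilde a)-\theta(a)]\le C\varepsilon\|\tilde a-a\|_2.$$
Since $\theta$ is Lipschitz, $\tilde a$ can in turn be replaced by $a$. □

**LEMMA 6.** *For $j\ge1$, $\|e_j-P_1e_j\|_2^2\le C\varepsilon j^{p_0+1}$.*

PROOF. Use (6) with $\xi=\eta e_j$ and $\eta=cj^{-p_0}$, so that all members of the family are test marginals. By (15) and the implicit function theorem, $a$ is continuously differentiable in $(t,\omega)$, and $\int g_0\theta'(a)\dot a^2=\int\dot a\dot g$. Hence $\|\dot a\|_2\le C\eta j$.

By (7) and (15), $\partial_t\Lambda=\int x\dot g\,(\zeta-a)$. Both $\dot g\zeta$ and $\dot a\,\theta(a)$ average to zero over $\omega$. Therefore, by Lemma 5 and the fact that $\dot a\in\mathscr H$,
$$\partial_t\langle\Lambda\rangle=\Big\langle\int x\dot a\,[g-g_0\theta(a)]\Big\rangle\le C\varepsilon\eta j.$$
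At $t=0$ we have $\Lambda=0$. At $t=1$, the addition formula for the cosine gives
$$\langle\Lambda\rangle\ge c\langle\|\zeta-P_1\zeta\|_2^2\rangle\ge c\eta^2\|e_j-P_1e_j\|_2^2.$$
Integrate in $t$ and divide by $\eta^2$. □

**LEMMA 7.** *Suppose that $\|e_j-P_1e_j\|_2\le1/30$ for $1\le j\le N_1$ and that $\|e_k-P_2e_k\|_2\le1/30$ for $1\le k\le N_2$, where $N_2=1$ in case* (b). *Then $N_1N_2\le Cn\varepsilon^2$.*

PROOF. Sample from $f=g=1$. Set $N=N_1N_2$, $e_{jk}=e_j\otimes e_k$ and $v_{jk}=P_1e_j\otimes P_2e_k$. By (1), $E_nv_{jk}=\iint v_{jk}\,\tilde g(\tilde f-1)$. Bessel's inequality, together with Lemma 3(ii) in case (b), shows that
$$\sum_{j,k}(E_nv_{jk})^2\le C\varepsilon^2\quad\text{on the good event}.$$

Each $\sqrt n\,E_ne_{jk}$ has mean zero, variance one and fourth moment at most three. By the Paley–Zygmund inequality, $n\sum(E_ne_{jk})^2\ge N/2$ with probability at least $1/12$. Each $v_{jk}-e_{jk}$ has mean zero and norm at most $1/15$. By Markov's inequality, $n\sum[E_n(v_{jk}-e_{jk})]^2>N/8$ with probability less than $1/24$.

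Thus $n\sum(E_nv_{jk})^2\ge N/8$ with probability at least $1/24$. This event must meet the good event. □

By Lemmas 3 and 6, Lemma 7 applies with some $N_1\ge c\varepsilon^{-1/q}$ and, in case (a), some $N_2\ge c\varepsilon^{-1/p_2}$. This proves parts (a) and (b) of Theorem 2.

**LEMMA 8.** *If $\mathscr H$ consists of the polynomials of degree less than $J$, then $\varepsilon\ge cJ^{-p_0}$.*

PROOF. Let $w_k(x)=[x(1-x)]^k$. Let $R_{m,k}$ be the orthonormal polynomial of degree $m$ for this weight, with leading coefficient $\ell_{m,k}>0$. For a fixed integer $k\ge0$, $\ell_{m,k}\asymp4^m$; for fixed $k\ge1$, $\sup_m\|w_kR_{m,k}\|_\infty<\infty$ [Szegő (1975), Chapter IV and Theorem 7.32.2]. By orthogonality, $(w_kR_{m,k})'$ is a multiple of $w_{k-1}R_{m+1,k-1}$. Comparison of leading coefficients shows that the multiple is $O(m+1)$.

Fix $k\ge p_0+2$ and set $\xi=w_kR_{J,k}$. Then $\|\xi^{(i)}\|_\infty\le CJ^i$ for $i\le p_0+1$, so $g=g_0+cJ^{-p_0}\xi$ is a test marginal. Since $P_1\xi=0$, (15) gives $a=0$. Finally,
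$$\|P_1(x\xi)\|_2\ge\int x\xi R_{J-1,0}=\ell_{J-1,0}/\ell_{J,k}\ge c,$$
and Lemma 5 gives the result. □

If $p_0=0$, Lemma 8 proves Theorem 2(c) directly. If $p_0>0$, Jackson's inequality gives $\|e_j-P_1e_j\|_2\le Cj/J\le Cj\varepsilon^{1/p_0}$. In view of Lemma 3(iii), Lemma 7 then applies with $N_1\ge c\varepsilon^{-1/\min(p_0,p_1)}$. This completes the proof of Theorem 2.

## 4. Spline models

Let $H_j$ and $B_k$ be the B-splines of $\mathscr H$ and $\mathscr S$. Set $D=JK$ and $T_\nu=H_j\otimes B_k$ for $\nu=(j,k)$. We use the following standard facts [Schumaker (1981), Chapters 4, 6 and 12].

The $T_\nu$ are nonnegative and sum to one. Their supports have sides of orders $1/J$ and $1/K$, and two supports overlap only if $|\nu-\nu'|\le C$. For $v=\sum v_\nu T_\nu$,
$$|v_\nu|\le CD\iint_{\operatorname{supp}T_\nu}|v|,\qquad\|v\|_2^2\asymp D^{-1}\sum v_\nu^2.\tag{17}$$
For $f\in\mathscr F$ and $g\in\mathscr G$, there are $v_0\in\mathscr T$ and $h_0\in\mathscr H$ with
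$$\|v_0-\log f\|_\infty\le C(J^{-p_1}+K^{-p_2}),\qquad\|h_0-\log g\|_\infty\le CJ^{-\min(p_0,p_1)}.\tag{18}$$
The next two lemmas include the one-variable case, in which $\mathscr S$ consists of the constants.

**LEMMA 9.** *Let $c\le w\le C$ and $\Gamma_{\nu\nu'}=D\iint T_\nu T_{\nu'}w$. Then the eigenvalues of $\Gamma$ lie between positive constants, and $|(\Gamma^{-1})_{\nu\nu'}|\le Ce^{-c|\nu-\nu'|}$.*

PROOF. The first claim follows from (17). For a large constant $C_1$, write $\Gamma^{-1}=C_1^{-1}\sum_{l\ge0}(I-\Gamma/C_1)^l$. The $l$th term has norm at most $e^{-cl}$, and its entries vanish when $|\nu-\nu'|>Cl$. □

Write $u[\varphi]$ for the function $u^*$ associated with a possibly unnormalized $\varphi$.

**LEMMA 10.** *If $c\le\varphi\le C$, then $\|u[\varphi]\|_\infty\le C$. If $\varphi_1$ satisfies the same bounds and $z_\nu=D\iint T_\nu(\varphi_1-\varphi)$, then*
$$|u[\varphi_1]-u[\varphi]|\le C\sum_{\nu,\nu'}T_\nu\,e^{-c|\nu-\nu'|}|z_{\nu'}|\le C\max_\nu|z_\nu|.\tag{19}$$

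PROOF. Write $u=u[\varphi]=\sum u_\nu T_\nu$. Fix $\nu_0$ and $\kappa\in(0,1)$, and set
$$w_\nu=e^{-\kappa|\nu-\nu_0|},\qquad w=\sum w_\nu T_\nu,\qquad v=\sum w_\nu u_\nu T_\nu,\qquad S=\sum w_\nu|u_\nu|.$$
On the support of $T_\nu$, we have $w\ge cw_\nu$ and $|w-w_\nu|\le C\kappa w_\nu$. By (1), $\iint v(e^u-\varphi)=0$ and $\iint T_\nu(e^u+\varphi)\le C/D$. Therefore
$$\iint wu(e^u-\varphi)=\iint(wu-v)(e^u-\varphi)\le C\kappa S/D.$$

On the other hand, $u(e^u-\varphi)\ge c|u|-C$. By (17), the left side is at least $(cS-C\sum w_\nu)/D$. None of these constants depends on $\kappa$. Fixing $\kappa$ small gives $|u_{\nu_0}|\le S\le C$, which proves the first claim.

Now $e^{u[\varphi_1]}-e^{u[\varphi]}$ equals $u[\varphi_1]-u[\varphi]$ times a function lying between positive constants. Hence (19) follows from (1) and Lemma 9. □

**LEMMA 11.** *For $f\in\mathscr F$ and $g\in\mathscr G$, there is an $a\in\mathscr H$ such that $\|u^*-a-\log f\|_\infty\le C\delta$, where $\delta=J^{-q}+K^{-p_2}$.*

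PROOF. Let $a\in\mathscr H$ satisfy $\int H_j(g-e^a)=0$ for all $j$. The one-variable case of Lemma 10, applied to $g$ and $e^{h_0}$, gives $\|a\|_\infty\le C$ and $\|g-e^a\|_\infty\le CJ^{-\min(p_0,p_1)}$.

Choose $x_j$ in the support of $H_j$. Then
$$D\iint T_\nu(g-e^a)f=D\iint T_\nu(g-e^a)[f(y|x)-f(y|x_j)]=O\big(J^{-\min(p_0,p_1)-\min(1,p_1)}\big)=O(J^{-q}).$$
By (18), $D\iint T_\nu(gf-e^{a+v_0})=O(\delta)$. Since $u[e^{a+v_0}]=a+v_0$, the result follows from (19). □

The function $a(x)$ cancels in forming $f^*$, so Lemma 11 proves Theorem 1(b).

We turn to Theorem 3. Set $z_\nu=D(E_n-E)T_\nu$. Then $Ez_\nu^2\le CD/n$, and Bernstein's inequality gives
$$\max_\nu|z_\nu|=O_P\big(\sqrt{D(\log n)/n}\big)=o_P(1).$$
Let $v\in\mathscr T$ solve $D\iint T_\nu v=z_\nu$ for all $\nu$. By Lemma 9, $\|v\|_\infty=o_P(1)$. Hence, with probability tending to one, $\varphi+v$ lies between positive constants. Its integrals against members of $\mathscr T$ equal the corresponding sample averages. On this event, therefore, $\tilde u$ exists, equals $u[\varphi+v]$, and is bounded by Lemma 10.

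Set $\Delta=\tilde u-u^*$, and let $U$ be the middle expression in (19). On the same event,
$$|\Delta|\le U,\qquad\tilde f=\frac{f^*e^\Delta}{\int f^*e^\Delta\,dy},\qquad|\tilde f-f^*|\le C\Big(U+\int U\,dy\Big).$$
We have $EU^2(x,y)\le CD/n$ at every point, and $U\le C\max|z_\nu|$. Together with Theorem 1(b), this proves all the assertions about $\tilde f$.

For (5), fix $x$. Let $\ell\in\mathscr T$ solve $D\iint T_\nu\ell\varphi^*=z_\nu$ for all $\nu$. By (1) and Lemma 9, $\|\Delta-\ell\|_\infty\le C\|\Delta\|_\infty^2$. Thus, uniformly in $y$,
$$\tilde F(y|x)-F^*(y|x)=W(y)-F^*(y|x)W(1)+O_P(D(\log n)/n),\tag{20}$$
where $F^*$ corresponds to $f^*$ and $W(y)=\int_0^yf^*(y'|x)\ell(x,y')\,dy'$.

**LEMMA 12.** $E\max_y|W(y)|\le C\sqrt{J/n}$.

PROOF. Let $I$ be an interval of length $d$, and set $b_\nu=\int_If^*(y|x)T_\nu(x,y)\,dy$. Then $\sum b_\nu\le Cd$ and $\max b_\nu\le C/K$, so $\sum b_\nu^2\le Cd/K$.

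The increment of $W$ over $I$ is $(E_n-E)\psi$, where $\psi=D\sum(\Gamma^{-1}b)_\nu T_\nu$ and $\Gamma$ has weight $\varphi^*$. By (17) and Lemma 9, $E\psi^2\le CJd$ and $\|\psi\|_\infty^2\le CJDd$. As $D\le n$, the increment has fourth moment at most $C(Jd/n)^2$.

Hence the largest absolute increment over the dyadic intervals of length $2^{-l}$ has expectation at most $C2^{-l/4}\sqrt{J/n}$. Sum over $l$, using continuity of $W$ and $W(0)=0$. □

The bound for $\tilde F$ in (5) follows from (20), Lemma 12 and Theorem 1(b). The bound for $\tilde Q$ follows from it because $f\ge e^{-M}$. This completes the proof of Theorem 3.

## 5. An enlarged model

In this section $\delta=J^{-p_1}+K^{-p_2}$. Let $\Pi_w$ be the orthogonal projection onto $\mathscr T^+$ in $L_2(w\,dx\,dy)$.

**LEMMA 13.** *If $c\le w\le C$, then $\|\Pi_wz\|_\infty\le C\|z\|_\infty$ for every bounded $z$.*

PROOF. Each $v\in\mathscr T^+$ can be written uniquely as $h(x)+\sum_jH_j(x)s_j(y)$, with $h\in\mathscr H^+$, $s_j\in\mathscr S$ and $\int s_j=0$. Let $I_j$ be the $j$th knot interval, taken to be empty for the last $r-1$ indices. Set $v_j=h1_{I_j}+H_js_j$.

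Then $\|v\|_2^2\asymp\sum\|v_j\|_2^2$. Each $v_j$ is supported on a vertical strip of area at most $C/J$, and two strips overlap only if $|j-j'|\le C$. The weighted Gram operator for these blocks is thus banded, with spectrum between positive constants. For $v=\Pi_wz$, the series used in Lemma 9 gives
$$\|h1_{I_j}\|_2\le\|v_j\|_2\le C\sum_{j'}e^{-c|j-j'|}J^{-1/2}\|z\|_\infty.$$
Since $h$ is a polynomial of bounded degree on $I_j$, it follows that $\|h\|_\infty\le C\|z\|_\infty$. Finally, $v-h$ is the weighted projection of $z-h$ onto $\mathscr T$, which is bounded by $C\|z-h\|_\infty$ according to Lemma 9. □

Choose $a\in\mathscr H^+$ such that $g-e^a$ is orthogonal to $\mathscr H^+$. On each knot interval, rescaled to $[0,1]$, $a$ minimizes $\int(e^a-ga)$ over a fixed space of polynomials. The minimum is at most one and the integrand is at least $c|a|-C$, so $\|a\|_\infty\le C$. Set $w=e^{a+v_0}$, with $v_0$ as in (18). Define $z\in\mathscr T^+$ by
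$$\iint vz=E_nv-\iint vw,\qquad v\in\mathscr T^+.\tag{21}$$

**LEMMA 14.** $\|z\|_\infty=O_P\big(\delta+\sqrt{D(\log n)/n}\big)$ *and* $\|z\|_2=O_P\big(\delta+\sqrt{D/n}\big)$.

PROOF. The space $\mathscr T^+$ is the orthogonal sum of $\mathscr T$ and $\mathscr H^+\ominus\mathscr H$. Hence $z=z_{\mathscr T}+z_{\mathscr H^+}-z_{\mathscr H}$, where each term solves (21) on the indicated subspace. Lemma 9 applies to each subspace; for $\mathscr H^+$, use the Bernstein basis on each knot interval.

Split the right side of (21) into $(E_n-E)v$ and $\iint v(\varphi-w)$. The random part is bounded as in Section 4.

For the other part, $\varphi-w=(g-e^a)f+O(\delta)$. The function $(g-e^a)f$ is orthogonal to $\mathscr H^+$, because $\int f\,dy=1$. Also, the product of $H_j$ with any polynomial of degree less than $r$ belongs to $\mathscr H^+$. In $D\iint T_\nu(g-e^a)f$, we may therefore replace $f(y|\cdot)$ by its Taylor remainder at a point of the support of $H_j$. This remainder is $O(J^{-p_1})$ there. The nonrandom part of $z$ is thus $O(\delta)$ uniformly. □

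Write a member of $\mathscr T^+$ as $a+v_0+\Delta$. It satisfies the likelihood equations precisely when
$$\iint vw(e^\Delta-1)=\iint vz,\qquad v\in\mathscr T^+,$$
that is, when $\Delta=\Pi_w[z/w-\rho(\Delta)]$. By Lemma 13, once $\|z\|_\infty$ is small, the right side defines a contraction of a ball $\{\Delta\in\mathscr T^+:\|\Delta\|_\infty\le C\|z\|_\infty\}$ into itself. By Lemma 14, this happens with probability tending to one, and the fixed point gives the maximum likelihood estimate.

Taking $v=\Delta$ in the likelihood equations yields $\|\Delta\|_2\le C\|z\|_2$. Since $\tilde f(\cdot|x)$ is proportional to $\exp(v_0+\Delta)$, Theorem 4 follows from (18) and Lemma 14.
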